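# Two Threshold Tests Connect Counterfactual Fairness to Group Fairness Without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is counterfactually fair if changing a person's protected class would leave its decision unchanged. Anthis and Veitch gave graphical conditions for this property to coincide with demographic parity, equalized odds, or calibration. Their theorem assumes that the predictor is faithful, and training against a fairness constraint can break that assumption. We remove it and classify all causal graphs in which the protected class has no parents, allowing latent variables and selection. First, we prove a dichotomy for classifiers that threshold the true risk within each group. Either one of two threshold tests gives the exact fraction of decisions that would flip, or no group-level statistic can distinguish a fair classifier from one that flips nearly half of its decisions. Other classifiers that do at least as well as chance can never be certified as fair, but we bound their flip rates. Second, we find exactly the graphs in which each of the three classical metrics is a valid test, which corrects the published criterion for calibration. Third, under selection on label and under measurement error, we determine the exact set of flip rates compatible with the group statistics of any classifier.

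## 1 Introduction

Claims of discrimination often ask whether a person would have been treated differently as a member of another group. Counterfactual fairness formalizes this question [12], but an auditor typically has only group-level statistics. The main theorem of Anthis and Veitch [1, Theorem 2] links the two. Let $A$ be the protected class, $Y$ the label, and $Z=X_A^\perp$ the part of the input that $A$ does not affect. The theorem states that counterfactual fairness is equivalent to demographic parity, equalized odds, or calibration exactly when the graph implies $Z\perp A$, $Z\perp A\mid Y$, or $Y\perp A\mid Z$, respectively.

The theorem assumes faithfulness for the prediction itself, so effects of $A$ on the decision may not cancel. A fairness constraint rewards exactly such cancellation. The theorem also considers only a fixed list of metrics and does not say how unfair a classifier is.

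We replace faithfulness with information about accuracy. A classifier that favors some members of a group and disfavors others, in a way that departs from their risk, falls below that group's best ROC curve. The causal graph determines whether this loss exposes all hidden unfairness.

Our contributions are as follows.

1. We determine the graphs in which group-level statistics of any kind decide counterfactual fairness for risk-threshold classifiers. Two tests suffice, and they measure the flip rate exactly (Theorem 1). We assume neither faithfulness nor a purely spurious association. The latter turns out to be necessary.
2. We give necessary and sufficient graphical conditions for each classical metric to be such a test (Theorem 2).
3. We find the sharp identified set of the flip rate for arbitrary classifiers in two of the contexts of [1] (Theorem 3).

Table 1 applies these results to five contexts.

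| Context | Edges, in addition to $A\to W$ | Test |
|---|---|---|
| Selection on predictors | $Z\to Y$, $Z\to S\leftarrow A$ | Equal risk thresholds |
| Selection on label | $Y\to Z$, $Y\to S\leftarrow A$ | Equal likelihood-ratio thresholds, here the same as equalized odds |
| Selection on label and clinic | $Y\to Z_2\leftarrow Z_1$, $Y\to S_1\leftarrow A\to S_2\leftarrow Z_1$ | Equal likelihood-ratio thresholds |
| Selection on label and predictors | $Y\to Z$, $Y\to S_1\leftarrow A\to S_2\leftarrow Z$ | None exists |
| Measurement error | $Z\to\tilde Y\to Y\leftarrow A$ | None from the graph alone; demographic parity if $\tilde Y$ is binary and the noise does not reverse it |

*Table 1. Tests of counterfactual fairness for risk-threshold classifiers. Here $W$ is the affected part of the input and $S$ denotes selection.*

The third row is our running example. A patient with disease status $Y$ visits clinic $Z_1$ and gets test result $Z_2$. Selection makes the groups differ both in prevalence and in the clinics they visit. None of the three conditions of [1] holds, yet counterfactual fairness can be tested exactly.

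## 2 Related work

Veitch et al. [21] derived conditional independencies that are necessary for counterfactual invariance. Makar and D'Amour [13] showed, in an anti-causal model, that the optimal risk-invariant predictor satisfies equalized odds. Anthis and Veitch [1], the closest work, extend these implications to other graphs and use faithfulness for the converses.

Work on the converses without faithfulness has been largely negative. Hardt et al. [10] gave two causal scenarios that no test based on the joint law of score, label, and group can distinguish. Fawkes and Evans [8] showed that independencies alone put no bound on the flip rate, and our parity constructions build on their XOR example. Silva [17] showed that demographic parity does not imply counterfactual fairness. Jung et al. [11] report image experiments suggesting that faithfulness fails for classifiers trained for group fairness.

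Positive results use more information than group statistics. Wu et al. [22] bound counterfactual unfairness from the joint law of the variables in a specified graph. Generali Lince et al. [9] equate a resampled-noise version of counterfactual fairness with parity conditional on a recoverable latent variable. Blum and Stangl [4] combine accuracy with a fairness constraint, as we do, in order to recover the Bayes classifier under particular models of data bias.

Several of our ingredients are known. Group-specific thresholds solve many constrained classification problems [6]. Simoiu et al. [18] advocate comparing risk thresholds and explain why predictive values can differ under a common threshold. Likelihood-ratio thresholds have been proposed as standards of proof [5]. The ordering in condition (CL) below comes from work on collapsibility of odds ratios [2, 7]. To our knowledge, the completeness of these two tests for counterfactual fairness is new, as are Theorems 2 and 3.

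## 3 Preliminaries and Examples

A *causal context* is a finite DAG $G$. Its nodes are a binary protected class $A$ with no parents, a binary label $Y$, features $X$, latent variables, and a set $S$ of binary selection nodes with no children. Write $X=(Z,W)$, where $W$ consists of the features that descend from $A$. The symbol $\perp_G$ denotes d-separation, **with $S$ always added to the conditioning set**.

A *model* on $G$ makes each node a measurable function of its parents and its own independent noise, with values in a standard Borel space. Let $P$ be the law conditional on all selection nodes being 1, an event of positive probability. Put $P_a=P(\cdot\mid A=a)$ and $\pi_a=P_a(Y=1)$.

We require $P(A=a,Y=y)>0$ for all $a,y$. We also require *overlap*: the law of the potential features $X(a)$ under $P$ has a density with respect to the law of $X$ under $P_a$. Overlap is automatic when selection probabilities are positive.

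A classifier is $D=f(X,A,\xi)\in\{0,1\}$, where $\xi$ is independent and uniform on $[0,1]$. Its potential decisions are $D(a)=f(X(a),a,\xi)$. This includes the predictors $f(X)$ of [1]. Conversely, if some feature is a child of $A$, it can carry $A$ and $\xi$ as extra coordinates, so our counterexamples can also be written as $f(X)$.

**Definition 1** (Flip rate). The flip rate is $u=P(D(0)\ne D(1))$. The classifier is *counterfactually fair* if $u=0$.

**Definition 2** (Group metrics). Demographic parity is $D\perp A$, equalized odds is $D\perp A\mid Y$, and calibration is $Y\perp A\mid D$.

**Definition 3** (Audit). Let $\eta(x,a)=P_a(Y=1\mid X=x)$, and call $R=\eta(X,A)$ the *risk*. The *audit* of $D$ consists of the law of $(A,Y,D)$ and the law of $(A,R)$.

An audit thus gives each group's confusion matrix and best ROC curve. It does not require knowing which part of the input is $Z$.

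**Definition 4** (Efficient classifier). A *cutoff* is an interval $(t,1]$ or $[t,1]$ with $t\in[0,1]$. A classifier is *efficient* if $D=\mathbf 1\{R\in I_A\}$ almost surely for some cutoffs $I_0,I_1$.

The audit determines the regret in group $a$ at threshold $t$,

$$r_a(t)=E_a(R-t)_+-E_a[(Y-t)D].$$

Since $E_a[DY]=E_a[DR]$, any cutoff $I$ with endpoint $t$ satisfies

$$r_a(t)=E_a\big[\,|R-t|\;\mathbf 1\{D\ne \mathbf 1\{R\in I\}\}\big].\tag{1}$$

Hence $D$ uses the cutoff $I$ in group $a$ exactly when $r_a(t)=0$ and $P_a(D=1)=P_a(R\in I)$. Efficiency, unlike faithfulness, can therefore be read from the audit. It is also necessary for any certificate of fairness.

**Proposition 1.** *Suppose $\operatorname{Cov}_a(D,Y)\ge0$ in both groups and $D$ is not efficient. Then the same model has a classifier with the same audit that is not counterfactually fair.*

## 4 Counterfactual fairness and threshold tests

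We use three graphical conditions.

- **(PS)** Purely spurious association: $Y\perp_G W\mid Z,A$.
- **(CR)** Common risk: $Y\perp_G A\mid Z$.
- **(CL)** Common likelihood ratio: the nodes of $Z$ can be ordered so that each $Z_i$ satisfies $Z_i\perp_G Y\mid A,Z_{<i}$ or $Z_i\perp_G A\mid Y,Z_{<i}$.

If (CR) holds, let $\phi_a(r)=r$. Otherwise, let

$$\phi_a(r)=\frac{r}{1-r}\cdot\frac{1-\pi_a}{\pi_a}\in[0,\infty].$$

Then $T=\phi_A(R)$ is either the risk or the within-group likelihood ratio. The *threshold gap* of two cutoffs is the fraction of the population that lies between them on this scale:

$$\Delta(I_0,I_1)=P\big(T\in\phi_0(I_0)\,\triangle\,\phi_1(I_1)\big).$$

It is determined by the audit.

**Theorem 1.** *Let $G$ be any causal context.*

1. *Suppose (PS) holds together with (CR) or (CL). In every model on $G$, an efficient classifier with cutoffs $I_0,I_1$ has*
$$u=\Delta(I_0,I_1).$$
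*If the overlap densities are at most $\kappa$, then for every classifier, all cutoffs $I_a$ with endpoints $t_a$, and all $s>0$,*
$$|u-\Delta(I_0,I_1)|\le\kappa\sum_{a=0}^1\Big(P_a(|R-t_a|\le s)+\frac{r_a(t_a)}{s}\Big).\tag{2}$$

2. *In every other graph, for each $\epsilon>0$, there are two models whose Bayes classifiers $D=\mathbf 1\{R>1/2\}$ are nonconstant and give the same law of $(A,Y,R,D)$. In both models $(Y,R,D)\perp A$. The flip rate is $0$ in the first and exceeds $1/2-\epsilon$ in the second.*

The unfair classifier in part 2 is optimally accurate and satisfies all three classical metrics. No new group metric could expose it, because a fair classifier has the same audit.

The proof shows that, to decide which case holds, (CL) need only be checked in one ordering. Any topological ordering that begins with the ancestors of $S\cup\{Y\}$ will do.

Combining part 1 with Proposition 1 describes all certificates.

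**Corollary 1.** *In the graphs of part 1, the audit of a classifier with $\operatorname{Cov}_a(D,Y)\ge0$ in both groups guarantees counterfactual fairness if and only if the classifier is efficient and its threshold gap is zero.*

## 5 Counterfactual fairness and the classical metrics

Let $Z^*$ be the set of nodes $Z_i\in Z$ with $Y\not\perp_G Z_i\mid A,Z\setminus\{Z_i\}$. These are the unaffected features that can matter for prediction.

Say that $G$ *matches* a metric if the following holds in every model on $G$: an efficient classifier that is nonconstant in each group is counterfactually fair exactly when it satisfies the metric.

**Theorem 2.** *Suppose the features can be informative, that is, $Y\not\perp_G X\mid A$.*

1. *$G$ matches equalized odds if and only if (PS) holds and $Z^*\perp_G A\mid Y$. Efficient classifiers then have*
$$u=\sum_yP(Y=y)\,\big|P_0(D=1\mid Y=y)-P_1(D=1\mid Y=y)\big|.$$
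2. *$G$ matches demographic parity if and only if (PS) holds and $(Y,Z^*)\perp_G A$. Efficient classifiers then have $u=|P_0(D=1)-P_1(D=1)|$.*
3. *$G$ matches calibration if and only if it matches demographic parity.*

The equalized odds correspondence of [1] thus survives as a numerical identity. The other two follow from the graph alone only when the groups have the same joint law of label and relevant features.

We now turn to sharp bounds for arbitrary classifiers. Assume that $W(a)=w(a,Z,\varepsilon)$, where $\varepsilon$ is independent of $(A,Y,Z)$ under $P$. This holds in all three example graphs of [1]. In each of two contexts we define a score $H$ and operating points $p_0,p_1\in\mathbb R^2$.

*Selection on label.* Here $Z\perp A\mid Y$. Let $H=P(Y=1\mid Z)$, which is obtained from $R$ by substituting the pooled base rate for $\pi_A$ in Bayes' rule. Let

$$p_a=\Big(\sum_yP(Y=y)P_a(D=1\mid Y=y),\ \ P(Y=1)P_a(D=1\mid Y=1)\Big).$$

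*Measurement error.* Here $Z\perp A$ and $P_a(Y=1\mid Z)=\alpha_a+\beta_a\tilde\eta(Z)$, with $\beta_a>0$ and $\tilde\eta(Z)$ nonconstant. This describes a binary true label with risk $\tilde\eta$, recorded with group-dependent noise that preserves its direction. Let

$$H=\frac{R-\pi_A}{\operatorname{sd}_A(R)},\qquad p_a=\Big(P_a(D=1),\ \frac{\operatorname{Cov}_a(D,Y)}{\operatorname{sd}_a(R)}\Big).$$

In both contexts $H$ is a bounded function of $Z$. The audit determines $m=(p_0+p_1)/2$, $\delta=p_0-p_1$, and the planar convex set

$$\mathcal K=\big\{\big(Eg(H),\,E[Hg(H)]\big):\ g:\mathbb R\to[0,1]\text{ measurable}\big\},$$

which is a linear image of the ROC region.

**Theorem 3.** *In any model of either context, the flip rates of the classifiers that share the audit of $D$ form exactly the set*

$$\Big\{d_1:\ d=(d_1,d_2)\in\mathcal K,\quad \tfrac12(d\pm\delta)\in\mathcal K,\quad m\pm\tfrac12d\in\mathcal K\Big\},$$

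*where each condition is imposed for both signs.*

**Corollary 2.**

1. *Under measurement error, the flip rate of an efficient classifier equals its demographic parity gap.*
2. *Under selection on label, suppose $H$ has a density bounded by $c$. Let $D$ satisfy equalized odds, with error rate $e$ above the least attainable under that constraint. Then $u\le2\sqrt{ce}$. For every $c\ge1$ and $0\le e\le1/(4c)$, some model and classifier attain equality.*

In the second setting, minimizing error subject to equalized odds therefore produces a counterfactually fair classifier.

## 6 Numerical examples

**Calibration.** Under selection on predictors, let $Z\in\{1,2,3\}$ have risks $(0.1,0.6,0.9)$. Let its selected law be $(\frac13,\frac13,\frac13)$ in group 0 and $(\frac14,\frac14,\frac12)$ in group 1. The Bayes classifier $\mathbf 1\{Z\ge2\}$ is counterfactually fair, but its positive predictive values are $0.75$ and $0.8$.

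The discrepancy persists under perturbation, so part 3 of [1, Theorem 2] fails even with faithfulness. The proof there passes from $Y\perp A\mid Z$ to $Y\perp A\mid f(Z)$, which is not valid. This is the infra-marginality effect [18].

**The running example.** Let the two clinics' tests be correct with probabilities $3/4$ and $9/10$. After selection, let the groups have equal size and prevalences $1/2$ and $1/5$. Let them visit the first clinic with probabilities $1/4$ and $3/4$.

Following the test result is counterfactually fair, yet it violates all three classical metrics.

| | Acceptance rate | True positive rate | Positive predictive value |
|---|---|---|---|
| Group 0 | 0.5000 | 0.8625 | 0.8625 |
| Group 1 | 0.3275 | 0.7875 | 0.4809 |

The Bayes classifier uses likelihood-ratio thresholds 1 and 4. By Theorem 1, its flip rate is $P(T=3)=0.19375$.

## 7 Discussion

Without faithfulness, an audit can decide the counterfactual fairness of efficient classifiers in exactly two kinds of graph: those that give the groups a common risk function, and those that give them a common likelihood ratio. Two forms of selection that are each testable alone can become untestable together.

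The results have limits. Efficiency and faithfulness are different hypotheses, and neither implies the other. Our statements concern populations, and the law of the true risk can be hard to estimate. An underfitted risk model may make a classifier look efficient when it is not. The negative results range over all models on a graph, so further assumptions can restore identification, as they do for measurement error. Finally, like [1], we take the graph as known, $A$ as exogenous, and $A$ and $Y$ as binary.

## A Proofs

We use four standard facts.

- **(F1)** D-separation implies conditional independence. It obeys decomposition, weak union, contraction, and intersection [15].
- **(F2)** A *walk* may repeat nodes and edges. It is *open given $C$* if its colliders are exactly its interior occurrences of nodes in $C$. Disjoint sets outside $C$ are d-connected given $C$ if and only if an open walk joins them [16].
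- **(F3)** Fix a DAG and finite state spaces of size at least two. For almost every choice of conditional probability tables, every conditional independence is a d-separation [14].
- **(F4)** If bounded variables $H',H$ have equal means and $E(H'-t)_+\le E(H-t)_+$ for all $t$, they can be coupled so that $E[H\mid H']=H'$ [3, 19].

### Proof of Proposition 1

Choose a group $a$ in which $D$ is not a cutoff rule. Put $q=E_aD\in(0,1)$ and $v=E_a[DR]\ge q\pi_a$. Choose $g^*=\mathbf 1\{R>t\}+\rho\mathbf 1\{R=t\}$ with $\rho\in[0,1]$ and $E_ag^*=q$. Then $E_a[g^*R]-v=r_a(t)\ge0$.

If $r_a(t)>0$, some mixture $g$ of $g^*$ and the constant $q$, with positive weight on the constant, has $E_a[gR]=v$. If $r_a(t)=0$, then by (1), $D=g^*$ off $\{R=t\}$. Since $D$ is not a cutoff rule, this event has positive probability and $0<\rho<1$. In that case take $g=g^*$.

In either case $E_ag=q$, $E_a[gR]=v$, and $P_a(0<g<1)>0$. Keep the rule for the other group, and use either $\mathbf 1\{\xi\le g\}$ or $\mathbf 1\{1-\xi\le g\}$ in group $a$. Both choices preserve the audit. They disagree with positive probability, so at least one disagrees with $D(1-a)$ with positive probability. ∎

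### Proof of Theorem 1, part 1

We first find a single function $\lambda$ such that, for both $a$,

$$\phi_a(\eta(X,a))=\lambda(Z)\qquad P_a\text{-almost surely}.\tag{A.1}$$

By (PS), $\eta(X,a)=P_a(Y=1\mid Z)$. Under (CR), take $\lambda(Z)=P(Y=1\mid Z)$.

Otherwise (CL) holds. We show by induction that the law of $Z_{\le i}$ given $Y=y,A=a$ has the form $g_y\,d\mu_a$, where $g_y$ does not depend on $a$ and $\mu_a$ does not depend on $y$. This is trivial for $i=0$.

- If $Z_i\perp Y\mid A,Z_{<i}$, extend $\mu_a$ by the conditional kernel of $Z_i$ in group $a$, and keep $g_y$.
- If $Z_i\perp A\mid Y,Z_{<i}$, let $Q_y$ be the conditional kernel given $Y=y$, and put $\bar Q=(Q_0+Q_1)/2$. Extend each $\mu_a$ by $\bar Q$, and multiply $g_y$ by a jointly measurable version of $dQ_y/d\bar Q$.

Bayes' rule now gives (A.1) with $\lambda=g_1/g_0$.

By overlap, (A.1) also holds $P$-almost surely with $X(a)$ in place of $X$. Intervening on $A$ leaves $Z$ unchanged. Hence the rule $D^*=\mathbf 1\{R\in I_A\}$ satisfies

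$$D^*(a)=\mathbf 1\{T\in\phi_a(I_a)\},\qquad T=\lambda(Z),\tag{A.2}$$

and its flip rate is $\Delta(I_0,I_1)$. For any classifier it follows that

$$|u-\Delta(I_0,I_1)|\le\sum_aP\big(D(a)\ne D^*(a)\big).$$

If $D=D^*$ almost surely, each term vanishes by overlap. In general each term is at most $\kappa P_a(D\ne D^*)$. By (1) and the usual margin argument [20],

$$P_a(D\ne D^*)\le P_a(|R-t_a|\le s)+r_a(t_a)/s.$$

This proves (2). ∎

### Proof of Theorem 1, part 2

We first locate an obstruction in the graph, and then build models on it. Consider walks that start at $A$ and contain each of $A$ and $Y$ exactly once.

- A *bias walk* ends at $Y$, and its colliders are exactly its occurrences of selection nodes.
- A *parity walk* meets $Z$ and ends in $Z\cup\{Y\}$. Its colliders are exactly its interior occurrences of nodes in $Z\cup S\cup\{Y\}$.

**Lemma 1.** *If (CR) and (CL) both fail, then one of the following holds.*

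- *$G$ has a parity walk.*
- *$G$ has a bias walk $\omega_1$ that meets $Z$ and a bias walk $\omega_2$ that avoids $Z$, and at most one of them ends with an edge into $Y$.*

*Proof.* Suppose there is no parity walk. Since (CR) fails, there is a shortest walk $\omega_2$ from $A$ to $Y$ that is open given $Z\cup S$. It avoids $Z$, since otherwise it would be a parity walk. It is therefore a bias walk.

Order $Z$ topologically, with the ancestors of $S\cup\{Y\}$ first. Since (CL) fails for this ordering, some $Z_i$ has

- a walk $\sigma$ from $A$ to $Z_i$, open given $Z_{<i}\cup S\cup\{Y\}$, and
- a walk $\tau$ from $Z_i$ to $Y$, open given $Z_{<i}\cup S\cup\{A\}$.

Take both to be shortest, so that neither repeats an endpoint. The walk $\tau$ avoids $A$, which cannot be a collider. The walk $\sigma$ contains $Y$ at most once, because the stretch between two collider occurrences could be deleted.

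Suppose $Z_i$ is not an ancestor of $S\cup\{Y\}$. Then it has no descendant in $Z_{<i}\cup S\cup\{A,Y\}$, so both walks have an arrowhead at $Z_i$. Every node on a walk is an endpoint, a collider, or an ancestor of one of these. By the choice of ordering, neither walk contains a $Z_j$ with $j>i$. If $\sigma$ contains $Y$, it is a parity walk. Otherwise the concatenation $\sigma\tau$ is one. Both are excluded.

So every node of $Z_{\le i}$ is an ancestor of $S\cup\{Y\}$. At each collider of $\sigma\tau$ that lies in $Z$, insert a detour down a directed path to its first node in $S\cup\{Y\}$ and back. The resulting walk $\omega$ meets $Z$, and its colliders are exactly its interior occurrences of $S\cup\{Y\}$.

Let $\omega_1$ be the part of $\omega$ up to the first $Y$. It is a bias walk. If it avoided $Z$, we could stop $\omega$ at its first node in $Z$ and delete the stretch between the first and last remaining occurrences of $Y$. This would give a parity walk. Hence $\omega_1$ meets $Z$.

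Finally, suppose both $\omega_1$ and $\omega_2$ ended with edges into $Y$. Following $\omega_2$, and then $\omega_1$ backwards until it first meets $Z$, would give a parity walk. ∎

**Models on walks.** Given one or two walks, treat each occurrence of a node other than $A$ and $Y$ as a separate variable, computed from its parents along the walk and private noise. This defines a model on $G$. A feature or latent node is the tuple of its occurrences, and a selection node is the product of its occurrences. Unused nodes are constant, with unused selection nodes equal to 1.

Deleting the colliders splits a walk into *segments*. Each segment has a unique *source*, from which its edges point away.

The *parity model* on a walk is defined as follows. Each source draws a fair bit, which is copied along its segment. A selection collider accepts when its two inputs agree. Any other collider takes the XOR of its inputs. After selection, the endpoints and non-selection colliders read

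$$b_1,\quad b_1\oplus b_2,\quad\dots,\quad b_{n-2}\oplus b_{n-1},\quad b_{n-1}$$

for independent fair bits $b_j$. They are therefore uniform subject to having even parity.

In each case below we construct models indexed by $\theta$. In all of them $A$ and $Y$ are fair bits under $P$, $(Y,R,D)\perp A$, and the law of $(Y,R,D)$ does not depend on $\theta$. The first model of the theorem is $\theta=0$. In Cases 1 and 2, we draw $A$ as a fair bit and take $\theta\in\{0,1\}$.

**Case 1: (PS) fails.** First suppose a directed path runs from $A$ through $Y$ to a feature. Copy $A$ along the path until $Y$, set $Y=b\oplus\theta A$ for a fair bit $b$, and copy $Y$ along the rest. Then $D=R=Y$ and $u=\theta$.

Otherwise, take a shortest walk from $Y$ to $W$ that is open given $Z\cup S\cup\{A\}$. It avoids $A$, and its interior non-colliders are latent. Let $V$ be its endpoint in $W$. Use the parity model, and let $B$ be the XOR of the occurrences of $Z$, with $B=0$ if there are none.

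Transmit $A$ to $V$ by copying it along a directed path. This path avoids $Y$, since the first situation has been excluded. Then modify $V$ as follows.

- If $V$ is a source, let its bit be $b\oplus\theta A$. Then $D=R=Y=V\oplus B$. Since $B$ is unaffected by interventions on $A$, we have $u=\theta$.
- Otherwise, XOR the input to $V$ with $e_{\theta A}$, where $e_0,e_1$ are indicators of disjoint private events of probability $1/4$. Then $D=V\oplus B$ and $R=1/4+D/2$. Only this noise term responds to the intervention, so $u=\theta/2$.

In each construction of Case 1, the nonconstant feature coordinates are copies of $A$ and copies of bits that have full joint support in each group. Overlap therefore holds.

For the remaining cases, (PS) holds while (CR) and (CL) fail, so Lemma 1 applies.

**Case 2: there is a parity walk.** The walk avoids $W$, because the stretch from $Y$ to a node of $W$ would contradict (PS). Use the parity model, but let the successor of $A$ read $\theta A$.

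Given $A$, the occurrences of $Z$ are independent fair bits, so overlap holds. With $B$ their XOR, we have $D=R=Y=B\oplus\theta A$. Hence $u=\theta$.

**Case 3: there are bias walks $\omega_1,\omega_2$.** Let $V$ be the last occurrence of a node of $Z$ on $\omega_1$. By (PS), no feature occurs on $\omega_2$ or after $V$ on $\omega_1$. Since $V$ does not descend from $A$, a selection occurrence precedes it.

For an integer $\theta\ge0$, we will give $V$ a value $K\in\mathbb Z$ such that

$$P(a,k,y)\ \propto\ 2^{-(k-\theta a-y)^2}=\psi(a,k)\,\gamma(y\mid k)\,\chi(a,y),\tag{A.3}$$

where

$$\psi(a,k)=2^{-(k-\theta a)^2}(1+2^{2k-1}),\qquad\gamma(y\mid k)=\frac{2^{(2k-1)y}}{1+2^{2k-1}},\qquad\chi(a,y)=4^{-\theta ay}.$$

On $\omega_1$, the first segment copies $A$. Later non-selection occurrences up to and including $V$ carry integers, and those after $V$ carry bits. Fix the law $\nu(k)\propto2^{-|k|}$ and use these mechanisms.

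- A segment carrying only integers draws one from $\nu$ and copies it. A segment lying wholly after $V$ draws and copies a fair bit.
- If the segment containing $V$ continues past $V$, give its integer and bit the joint law $\nu(k)\gamma(y\mid k)$. Its source draws from the appropriate marginal, the edge just after $V$ applies the appropriate conditional, and its other edges copy.
- If instead a selection occurrence immediately follows $V$, it accepts with probability $\gamma(y\mid k)$.
- The first selection occurrence accepts with probability proportional to $\psi(a,k)/\nu(k)^\ell$, where $\ell$ is the number of segments carrying integers. This ratio is bounded because $\psi$ has Gaussian tails.
- All other selection occurrences test equality.

These mechanisms give $(a,k,y)$ a weight proportional to $\psi(a,k)\gamma(y\mid k)$. The walk $\omega_2$ supplies the factor $\chi$. On it, fair source bits and equality tests can force successive segments to agree with $A$.

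- If $\omega_2$ ends with an edge out of $Y$, it has a collider. Let its last segment copy $Y$, and force the others to agree with $A$. Let its last selection occurrence accept with probability $\chi(a,y)$. Draw $A$ as a fair bit.
- If $\omega_2$ ends with an edge into $Y$, then $Y$ is a source on $\omega_1$, where it was assigned some positive law $\mu$. Force all other bits on $\omega_2$ to agree with $A$. On receiving the bit $a$, let $Y$ instead have law $\mu(y)\chi(a,y)/n(a)$, where $n(a)$ normalizes. Draw $A$ with probabilities proportional to $n(a)$.

This proves (A.3). Under $P$ we therefore have $K=Y+\theta A+N$, where $A,Y,N$ are independent, $A$ and $Y$ are fair bits, and $P(N=n)\propto2^{-n^2}$.

The nonconstant feature coordinates are copies of $A$ and $K$. No copy of $K$ responds to an intervention on $A$, since each either equals $V$ or copies a private source. As $K$ has full support in both groups, overlap holds.

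The posterior odds are $2^{2(K-\theta A)-1}$, so $D=\mathbf 1\{K-\theta A\ge1\}$. Thus $(Y,R,D)$ is a fixed function of $(Y,N)$. A decision flips exactly when $1\le K\le\theta$, so

$$u=\tfrac12P(1\le Y+N\le\theta)+\tfrac12P(1-\theta\le Y+N\le0).$$

This is zero at $\theta=0$ and tends to $1/2$ as $\theta\to\infty$. ∎

### Proof of Theorem 2

Intersection gives $Y\perp_G Z\setminus Z^*\mid Z^*,A$. Under (PS), the risk is therefore a function $\eta_A(Z^*)$, and informativeness gives $Z^*\ne\emptyset$. Whenever part 1 of Theorem 1 applies, (A.1) and overlap show that $T=\phi_0(\eta_0(Z^*))$ almost surely.

**Sufficiency.** Suppose (PS) holds and $Z^*\perp_G A\mid Y$. Listing $Z^*$ first gives (CL). By (A.2), the events $\{D(0)=1\}$ and $\{D(1)=1\}$ are nested and depend only on $Z^*$. Hence $P_a(D=1\mid Y)=P(D(a)=1\mid Y)$, and nestedness gives the formula in part 1.

The condition $(Y,Z^*)\perp_G A$ implies the previous one. It also gives $P_a(D=1)=P(D(a)=1)$, and so the formula in part 2.

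Under this condition, $u=0$ implies $(Y,D)\perp A$ and hence calibration. Moreover, $R=P(Y=1\mid Z^*)$, so $P_a(Y=1\mid D=1)=E[R\mid R\in I_a]$. If $u>0$, the larger cutoff adds positive mass at strictly lower risks. The two predictive values then differ, and calibration fails.

**Necessity.** Suppose $G$ matches one of the metrics. The unfair classifiers in part 2 of Theorem 1 satisfy all three, so (PS) must hold together with (CR) or (CL).

Give every feature and latent node three states, and consider strictly positive conditional probability tables. Almost every choice has the following two properties.

*(a) Every conditional independence among non-selection nodes under $P$ is a relation $\perp_G$.* Such an independence is a system of polynomial equations in the tables. It therefore holds either on a null set or for all tables. In the latter case, relabeling the states of the selection nodes shows that it holds given every value of $S$. Then (F3) applies.

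*(b) The function $\eta_0$ is injective on the values of $Z^*$.* If this failed on a set of positive measure, some equation $\eta_0(z)=\eta_0(z')$ with $z_i\ne z_i'$ would hold for all tables, since it is polynomial after clearing denominators. Exchange $z_i'$ with the third state of $Z_i$. This gives an identity $\eta_0(z')=\eta_0(z'')$, where $z'$ and $z''$ differ only in coordinate $i$. Relabeling the states of all nodes, including $A$, shows that $\eta_a$ never depends on $Z_i$. By (a), this contradicts $Z_i\in Z^*$.

Fix tables satisfying (a) and (b). Then $T$ is an injective function of $Z^*$ with $n\ge3$ values. Every nonconstant rule $\mathbf 1\{T>t\}$ is efficient, nonconstant in each group, and counterfactually fair. All these rules therefore satisfy the metric.

*Equalized odds.* Varying $t$ gives $Z^*\perp A\mid Y$, and (a) finishes the proof.

*Demographic parity.* Varying $t$ gives $Z^*\perp A$. It remains to show $\eta_0=\eta_1$, which is immediate under (CR). Otherwise $T$ is the likelihood ratio, so

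$$P_a(z)=P_a(z\mid Y=0)\,\big(1+\pi_a(T(z)-1)\big).$$

Consequently

$$E_a\left[\frac{T-1}{1+\pi_a(T-1)}\right]=E_a[T-1\mid Y=0]=0.$$

The variable $T$ is nonconstant and has the same law in both groups. For that law, the left side is strictly decreasing in $\pi_a$. Hence $\pi_0=\pi_1$, and (A.1) gives $\eta_0=\eta_1$. Thus $(Y,Z^*)\perp A$, and (a) applies.

*Calibration.* Accepting only the largest value of $T$ shows that $\eta_0$ and $\eta_1$ agree at that value. If $T$ is the likelihood ratio, this forces $\pi_0=\pi_1$. In either case $\eta_0=\eta_1$.

Let $x_1>\dots>x_n$ be the common risk values, with masses $w_j^a$ in group $a$. For each $j<n$, calibration says that the mean risk $\bar x_j$ over the top $j$ values is the same in both groups. For $2\le j<n$,

$$\frac{w_j^a}{w_1^a+\dots+w_{j-1}^a}=\frac{\bar x_{j-1}-\bar x_j}{\bar x_j-x_j}.$$

So $w_j^0/w_j^1$ is constant on $1\le j<n$. The same argument for the rejected values shows that it is constant on $1<j\le n$. These ranges overlap because $n\ge3$, so $w^0=w^1$. Again $(Y,Z^*)\perp A$, and (a) applies. ∎

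### Proof of Theorem 3

Let $k_a(Z)=P(D(a)=1\mid Z)$. Since $(\varepsilon,\xi)$ is independent of $(A,Y,Z)$, we also have $P_a(D=1\mid Y,Z)=k_a(Z)$.

Under selection on label, $P_a(D=1\mid Y=y)=E[k_a(Z)\mid Y=y]$. Under measurement error, $Z\perp A$ and $R=\pi_a+\operatorname{sd}_a(R)H$ in group $a$. In both cases the definition of $p_a$ becomes

$$p_a=E[(1,H)\,D(a)].$$

Within the given model, $p_a$ also determines the confusion matrix of group $a$.

**Necessity.** For any event $F$, we have $E[(1,H)\mathbf 1_F]\in\mathcal K$, by taking $g(H)=P(F\mid H)$. Put

$$v_{ij}=E[(1,H)\mathbf 1\{D(0)=i,\,D(1)=j\}],\qquad d=v_{10}+v_{01}.$$

Then $d\in\mathcal K$, $d_1=u$, and

$$v_{11}=m-\tfrac d2,\quad v_{10}=\tfrac{d+\delta}2,\quad v_{01}=\tfrac{d-\delta}2,\quad v_{00}=(1,EH)-m-\tfrac d2.\tag{A.4}$$

The set $\mathcal K$ is invariant under $x\mapsto(1,EH)-x$. All five conditions follow.

**Sufficiency.** Given $d$ satisfying the conditions, define four vectors by (A.4). They lie in $\mathcal K$ and sum to $(1,EH)$. The sums $v_{11}+v_{10}=p_0$, $v_{11}+v_{01}=p_1$, and $v_{10}+v_{01}=d$ also lie in $\mathcal K$. By the symmetry of $\mathcal K$, every subset sum does.

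Write $v_j=(q_j,q_jx_j)$ for $j\in\{0,1\}^2$. This is possible because the origin is the only point of $\mathcal K$ with first coordinate zero. Let $J$ have law $(q_j)$, and put $H'=x_J$. Then $EH'=EH$.

For each $t$, some $g$ represents the sum of the $v_j$ with $x_j>t$. Therefore

$$E(H'-t)_+=E[g(H)(H-t)]\le E(H-t)_+.$$

Couple $H$ and $H'$ by (F4), and take $J$ conditionally independent of $H$ given $H'$. Then $E[(1,H)\mathbf 1\{J=j\}]=v_j$.

Let the classifier use $\xi$ to draw $J=(J_0,J_1)$ from its conditional law given $H$, and output $J_A$. Its operating points are $p_0,p_1$, so it has the required audit. Its flip rate is $d_1$. ∎

### Proof of Corollary 2

For part 1, the risk is a strictly increasing function of $H$ in each group. An efficient classifier therefore has nested events $\{D(a)=1\}$. Hence $u=|\delta_1|$, which is the demographic parity gap.

For part 2, equalized odds gives $p_0=p_1=(q,v)$, and the error rate is $P(Y=1)+q-2v$. The upper boundary of $\mathcal K$ is

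$$L(q)=\int_0^qF_H^{-1}(1-x)\,dx,$$

where $F_H^{-1}$ is the quantile function of $H$. A common threshold on $H$ attains $(q,L(q))$ and satisfies equalized odds. Thus $e\ge2(L(q)-v)$.

The density bound makes $L(q)+q^2/(2c)$ concave. Since $m\pm d/2\in\mathcal K$,

$$2v\le L\big(q-\tfrac u2\big)+L\big(q+\tfrac u2\big)\le2L(q)-\frac{u^2}{4c}.$$

It follows that $u^2\le4ce$.

For equality, let $Z=H$ be uniform on an interval of length $1/c$ centered at $1/2$, with $P(Y=1\mid Z)=Z$ and $A$ independent of $(Y,Z)$. Fix $0\le s\le1/(2c)$. For each individual, let a fair coin decide which value of $A$ receives the threshold $1/2-s$ and which receives $1/2+s$. Equalized odds holds, $e=cs^2$, and $u=2cs=2\sqrt{ce}$. ∎
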